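# The Oracle Complexity of Target Optimization Is Set by the Target Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a composition $\ell(f(\theta))$ in which the loss $\ell$ is an expensive black box and the model $f$ is known and cheap. We determine, up to logarithmic factors, how many per-example loss gradients are needed to find an $\epsilon$-stationary point when $f$ is an arbitrary non-convex Lipschitz model. If the model outputs $c$ targets per example, the answer is $\epsilon^{-\alpha(c)}$, where

$$\alpha(1)=\alpha(2)=2,\qquad \alpha(c)=3-\frac1{c-1}\quad (c\ge3).$$

The bound does not depend on the number of parameters, the number of examples, or the curvature of the model. For every fixed $c$, it is polynomially smaller than the $\epsilon^{-3}$ cost of variance reduction. It is attained by a surrogate method that only minimizes its surrogates locally. The matching lower bound allows unlimited computation and holds even for strongly convex losses with condition number 3.

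## 1 Introduction

In many learning problems, finding out how good a prediction is costs far more than computing it, because the loss comes from a simulator, an expert or an experiment. Lavington et al. (2023) proposed *target optimization* for this situation, following Johnson and Zhang (2020) and Vaswani et al. (2021). Their method, SSO, turns each expensive gradient into a surrogate over the model's outputs (the *targets*) and takes many cheap parameter steps on it. The hope is that the number of expensive calls then depends on the target space and not on the parameterization.

Existing theory supports this hope only in part. The stochastic guarantees of Lavington et al. (2023) need the set of realizable targets to be convex, and they contain a bias that is unavoidable for their method. D'Orazio et al. (2025) also assume a convex target set.

For general non-convex models, the best dimension-free guarantees we know of ignore the composition. SGD uses $O(\epsilon^{-4})$ calls (Ghadimi and Lan, 2013), and variance reduction uses $O(\epsilon^{-3})$ (Fang et al., 2018). Both need smoothness in the parameters. Both are optimal when the whole objective is hidden behind the oracle (Arjevani et al., 2023), but those lower bounds do not give the algorithm a known model with few outputs. Dimension-dependent exponents are known for problems with few *parameters* (Vavasis, 1993; Hollender and Zampetakis, 2023), whereas here the number of parameters is unrestricted.

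We ask how many expensive calls target optimization really needs, and make the following contributions.

**A surrogate method for arbitrary models:** In Section 3, we show that an estimate of the target gradient need only be accurate in a few directions, which are known once the surrogate has been minimized. In Section 4, we maintain such an estimate along the whole trajectory. The resulting algorithm uses $\tilde O(\epsilon^{-\alpha(c)})$ calls (Theorem 4.3). It has no error floor, and it needs neither convexity nor a bound on the curvature of the model.

**A matching lower bound:** We construct a public model for which every $\epsilon$-stationary point encodes $\Omega(\epsilon^{-\alpha(c)})$ hidden bits when $c\ge3$, while each call reveals at most one bit (Theorem 4.4).

**A transition at two targets:** With one or two targets per example, non-convex optimization costs about as much as estimating a single gradient. From three targets on, it costs polynomially more.

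| Targets per example | 1 | 2 | 3 | 4 | 10 | $\ge 1+\ln(1/\epsilon)$ |
|---|---|---|---|---|---|---|
| Calls, up to logarithms | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-5/2}$ | $\epsilon^{-8/3}$ | $\epsilon^{-26/9}$ | $\epsilon^{-3}$ |

## 2 Problem Formulation

We use the separable finite-sum setting of Lavington et al. (2023), allowing vector targets and a known regularizer $\varrho$. Let $\mathbb B$ be the unit ball of $\mathbb R^c$. The objective is

$$h(\theta)=\ell(f(\theta))+\varrho(\theta),\qquad \ell(z)=\frac1n\sum_{i=1}^n\ell_i(z^i),\qquad f=(f_1,\dots,f_n):\mathbb R^d\to\mathbb B^n .$$

On the target space, we use the inner product $\langle z,z'\rangle=\frac1n\sum_i\langle z^i,z'^i\rangle$. Then $\nabla\ell(z)=(\nabla\ell_i(z^i))_i$ and $\nabla h=Df^*\,\nabla\ell(f)+\nabla\varrho$. We normalize the problem constants to one and assume:

- **(A1)** $f$ and $\varrho$ are continuously differentiable, $\varrho$ is bounded below, and $\|Df(\theta)\|_{\rm HS}^2=\frac1n\sum_i\|Df_i(\theta)\|_F^2\le1$ for all $\theta$.
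- **(A2)** On $\mathbb B$, each $\nabla\ell_i$ is 1-Lipschitz and has norm at most 1.
- **(A3)** The initial point satisfies $h(\theta_0)-\inf h\le1$.

The algorithm knows $f$, $\varrho$ and $\theta_0$. An *oracle call* chooses $i$ and $z\in\mathbb B$ and receives $(\ell_i(z),\nabla\ell_i(z))$. Only these calls are counted.

Let $\mathcal Q_c(\epsilon)$ be the smallest budget with which a randomized algorithm returns a point with $\|\nabla h(\theta)\|\le\epsilon$, with probability at least $3/4$, on every such instance. The sizes $n$ and $d$ are arbitrary.

*Example:* A network maps the $i$-th stored state to a control $f_i(\theta)\in\mathbb R^c$, and a differentiable simulator scores that control by $\ell_i$. Unlike a class label, one simulator run says little about the loss of a different control.

**Theorem 2.1.** *There are absolute constants $C,\epsilon_0>0$ such that, for all $c\ge1$ and $\epsilon\le\epsilon_0$,*

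$$C^{-1}\epsilon^{-\alpha(c)}\le\mathcal Q_c(\epsilon)\le C\,\epsilon^{-\alpha(c)}\log^6(1/\epsilon).$$

## 3 Deterministic Setting

We first isolate what a surrogate step needs from its gradient. Given $\theta_t$, $z_t=f(\theta_t)$ and an estimate $\hat g$ of $\nabla\ell(z_t)$, the target smoothness surrogate of Lavington et al. (2023) with step-size $1/2$ is

$$g_t(\theta)=\varrho(\theta)+\langle\hat g,f(\theta)-z_t\rangle+\|f(\theta)-z_t\|^2 .$$

Set $\delta=\epsilon/21$. We call $\theta'$ a *local solution* if $g_t(\theta')\le g_t(\theta_t)$ and $\|\nabla g_t(\theta')\|\le\delta$. Gradient descent with Armijo backtracking finds one in finitely many steps (Appendix A), without calling the oracle.

**Lemma 3.1.** *Let $\theta'$ be a local solution and $\Delta=f(\theta')-z_t$. Suppose that*

$$|\langle\hat g-\nabla\ell(z_t),\Delta\rangle|\le2\delta\|\Delta\|,\qquad \|Df(\theta')^*(\hat g-\nabla\ell(z_t))\|\le2\delta. \tag{1}$$

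*If $\|\Delta\|\le6\delta$, then $\|\nabla h(\theta')\|\le\epsilon$. Otherwise, $h(\theta')\le h(\theta_t)-\delta\|\Delta\|$.*

By (A3), the targets therefore travel a total distance of at most $1/\delta$, however far the parameters move. Condition (1) does not ask $\hat g$ to be accurate in norm. The difficulty is that the directions in (1) depend on $\hat g$, so the inner loop can overfit the samples behind it.

## 4 Stochastic Setting

Our method combines a multiscale table of gradient differences with a procedure that tests and corrects an estimate of that table.

**The table.** Let $m=\lceil\log_2(2/\delta)\rceil$ and $s_j=2^{-j}$. Each example $i$ keeps *anchors* $a_{i0}=0$ and $a_{i1},\dots,a_{im}$.

To *reset* $a_{ij}$, round each coordinate of $z_t^i$ toward zero to a multiple of $s_j/\sqrt c$. This gives a point of $\mathbb B$ within $s_j$ of $z^i_t$. All anchors with $j\ge1$ are reset at $t=0$. Afterwards, $a_{ij}$ is reset only when $\|z^i_t-a_{ij}\|>2s_j$.

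An *entry* of scale $j\ge1$ is a tuple $e=(i,j,a,a')$, where $a,a'\in\mathbb B$ are grid points of scales $j$ and $j-1$ with $\|a-a'\|\le6s_j$. Its value is

$$y_e=(\nabla\ell_i(a)-\nabla\ell_i(a'))/\sqrt n .$$

Each example also has one entry of scale 0, with value $\nabla\ell_i(0)/\sqrt n$. Reading an entry costs at most two calls, and $\|y_e\|\le b_e:=6s_j/\sqrt n$. Vectors indexed by entries carry the standard Euclidean inner product.

The anchors select one *current* entry $e(i,j)$ for each $i$ and $j$. An entry is *open* once it has been current. Define $(P_tv)^i=\sqrt n\sum_jv_{e(i,j)}$. Cauchy–Schwarz and telescoping give

$$\|P_t\|_{\rm op}\le\sqrt{m+1},\qquad \|P_ty-\nabla\ell(z_t)\|\le2s_m\le\delta. \tag{2}$$

**The test.** Fix a bound $E$ on the *energy* $\sum_{e\text{ open}}b_e^2$, a number of levels $J\ge2$, a bound $M$ on the number of tests, and a failure probability $p$. Set

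$$\eta=2\sqrt{E/2^J},\qquad L=\ln(8MJ/p),\qquad N=100L/\eta^2,\qquad \pi_e=\min\{1,Nb_e^2\}.$$

Independently for each entry $e$ and level $k=1,\dots,J$, let $Y_{k,e}=y_e/\pi_e$ with probability $\pi_e$, and $Y_{k,e}=0$ otherwise. A sampled entry is read only when it opens.

The state consists of an estimate $\hat y$ (level 0) and corrections $U_k,W_k$ (levels $k\ge1$), all initially zero. Entry $e$ is *frozen* at level $k$ if $\|U_{k,e}\|>2b_e$.

> **Algorithm 1: Test($q$)**, for $\|q\|\le1$ supported on open entries
>
> 1. Let $\bar q_e=q_e$ if $\eta\|q_e\|\le b_e$, and $\bar q_e=0$ otherwise. For $k\ge1$, write $\bar q=q_k^U+q_k^W$, where $q^W_k$ is the part on entries frozen at level $k$.
> 2. Compute $v_0=\langle\hat y,q\rangle$ and $v_k=\langle Y_k+U_k,q_k^U\rangle+\langle W_k,q^W_k\rangle$ for $k\ge1$.
> 3. If $|v_{k+1}-v_k|\le4\eta$ for all $0\le k<J$, return *pass*.
> 4. Otherwise, take the smallest violating $k$ and set $\xi=\operatorname{sign}(v_{k+1}-v_k)$. Shift level $k$ by $\xi\eta$ and level $k+1$ by $-\xi\eta/2$. Return *fail*.
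>
> Shifting level 0 by $\gamma$ adds $\gamma q$ to $\hat y$. Shifting level $k\ge1$ by $\gamma$ adds $\gamma q^U_k$ to $U_k$ and $\gamma q^W_k$ to $W_k$.

**The optimizer.** Take $E=36\cdot105^2(m+1)(3/\delta)^{\alpha(c)-2}$. Let $J$ be the least positive integer with $2^J\ge196EJ^2(m+1)/\delta^2$, and let $M=4^J$. These choices ensure that $7J\eta\sqrt{m+1}\le\delta$.

> **Algorithm 2: Tested surrogate optimization**
>
> Starting from $t=0$, repeat for at most $2^J$ rounds:
>
> 1. Set $\hat g=P_t\hat y$. Compute a local solution $\theta'$ and $\Delta=f(\theta')-z_t$.
> 2. If $\Delta\ne0$, test $P_t^*\Delta/(\sqrt{m+1}\,\|\Delta\|)$. Then test the top $2^{J-1}$ right singular vectors of $Df(\theta')^*P_t$, omitting those with singular value zero. At the first failure, start a new round.
> 3. If $\|\Delta\|\le6\delta$, return $\theta'$.
> 4. Abort if this step would bring the total length of the accepted steps $\Delta$ above $1/\delta$. Otherwise, accept $\theta_{t+1}=\theta'$, increment $t$, and update the anchors.

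### 4.1 Theoretical Results

We first control the test, then bound the energy of the table, and finally show that the resulting rate cannot be improved.

#### 4.1.1 Controlling the Estimation Error

**Lemma 4.1.** *Suppose that a procedure opens entries and chooses tests adaptively, seeing the samples only through $\hat y$ and the test outcomes. Suppose that it always keeps the energy at most $E$ and makes at most $M$ tests. Then the expected number of oracle calls is at most $2JNE$. With probability at least $1-p$:*

1. *fewer than $2^{J-2}$ tests fail;*
2. *at all times, $\|\hat y-y^\circ\|^2\le2E$, where $y^\circ$ is $y$ restricted to the open entries;*
3. *every passed test satisfies $|\langle\hat y-y,q\rangle|\le6J\eta$.*

This lemma is a tool from adaptive data analysis. Updating a public estimate only when it errs goes back to Hardt and Rothblum (2010). Bounding overfitting by the description length of those errors follows Dwork et al. (2015) and Blum and Hardt (2015). Freezing resembles the individual filter of Feldman and Zrnic (2021).

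Gribelyuk et al. (2026) study near-quadratic dependence on the accuracy for adaptive statistical queries, and we claim no priority for that dependence. We give a full proof in Appendix B because we need queries bounded only in Euclidean norm, unequal bounds $b_e$, and a growing index set.

#### 4.1.2 Convergence Analysis

**Lemma 4.2.** *In every run of Algorithm 2, the energy is at most $E$.*

This is where the exponent arises. A path of length $1/\epsilon$ in $\mathbb B$ meets about $\min\{s^{-c},1/(\epsilon s)\}$ cells of width $s$. Within a cell the gradient varies by about $s$, so each cell costs about $s^2/\epsilon^2$ calls, as in multilevel Monte Carlo (Giles, 2008).

For $c\le2$, every scale costs $O(\epsilon^{-2})$. For $c\ge3$, the worst scale is $s=\epsilon^{1/(c-1)}$, at which the path just fills the ball.

**Theorem 4.3.** *Assume (A1)–(A3), and let $\epsilon,p\le1/2$. With probability at least $1-p$, Algorithm 2 returns $\theta$ with $\|\nabla h(\theta)\|\le\epsilon$. Its expected number of oracle calls is*

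$$O\big(\epsilon^{-\alpha(c)}\log^5(1/\epsilon)\log(1/(\epsilon p))\big),$$

*where the constant is absolute.*

Taking $p=1/8$ and stopping at eight times this bound proves the upper bound in Theorem 2.1. Outside the inner loop and the model evaluations, the arithmetic is polynomial in $n$, $d$, $c$ and $1/\epsilon$.

#### 4.1.3 Necessity of the Exponent

**Theorem 4.4.** *There is an absolute $\epsilon_0>0$ such that the following holds for all $c\ge1$ and $\epsilon\le\epsilon_0$. There exist a fixed model $f$ and regularizer $\varrho$, with $n,d\le\epsilon^{-O(1)}$, and a family of losses satisfying (A1)–(A3), on which finding an $\epsilon$-stationary point with probability $3/4$ requires $\Omega(\epsilon^{-\alpha(c)})$ calls. All these losses satisfy $\frac14I\preceq\nabla^2\ell_i\preceq\frac34I$.*

The construction (Appendix C) makes the counting argument above tight. Half of the examples move their targets along a space-filling path, and each cell on that path stores a block of hidden bits. The other half reward progress along the path only if the parameters encode all earlier blocks correctly. The only approximately stationary points lie at the end of the path, and they encode every block.

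### 4.2 Benefits of Target Optimization

One stochastic gradient in the parameters costs one oracle call. Theorem 4.3 therefore improves on the $\epsilon^{-3}$ guarantee of variance reduction by a factor of about $1/\epsilon$ for $c\le2$, and $\epsilon^{-1/(c-1)}$ for larger $c$. It also removes the smoothness assumption on the model. This does not contradict Arjevani et al. (2023), because Algorithm 2 evaluates the model on examples whose losses it never queries.

*Example:* The stochastic setting of Lavington et al. (2023) has $c=1$. Under (A1)–(A3), $\tilde O(\epsilon^{-2})$ loss derivatives then suffice for any architecture, and the losses need not be convex.

## 5 Discussion

We have determined the number of expensive calls needed for stationarity when only the loss is hidden. The result has several limits.

- It concerns stationarity, not global optimality, and it does not bound the length of the inner loop.
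- The oracle may be queried at any example and any target in $\mathbb B$. The inputs are fixed, so policy-dependent state distributions are not covered.
- The hard instances for fixed $c\ge3$ use a specially designed regularizer and a model whose curvature grows as $\epsilon\to0$.

The exact exponent under bounded model curvature remains open, as does the case of fresh noise in every call.

## Organization of the Appendix

- A: Proofs in the Deterministic Setting
- B: Proofs in the Stochastic Setting
- C: Proof of the Lower Bound

## A Proofs in the Deterministic Setting

**Local solutions exist.** The surrogate is $C^1$ and bounded below. Suppose that Armijo descent from $\theta_t$ keeps the gradient norm above $\delta$ forever. Each step then lowers $g_t$ by at least a fixed multiple of its length, so the iterates converge. The gradient is continuous and nonzero at the limit, so nearby Armijo steps have length bounded away from zero. This contradicts convergence.

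**Proof of Lemma 3.1.** We have

$$\nabla h(\theta')=\nabla g_t(\theta')+Df(\theta')^*\big[(\nabla\ell(z_t)-\hat g)+(\nabla\ell(z_t+\Delta)-\nabla\ell(z_t))-2\Delta\big].$$

By (1), (A1) and (A2), its norm is at most $3\delta+3\|\Delta\|$. This is at most $21\delta=\epsilon$ when $\|\Delta\|\le6\delta$.

Next, smoothness of $\ell$ and $g_t(\theta')\le g_t(\theta_t)$ give

$$h(\theta')-h(\theta_t)\le\varrho(\theta')-\varrho(\theta_t)+\langle\nabla\ell(z_t),\Delta\rangle+\tfrac12\|\Delta\|^2\le2\delta\|\Delta\|-\tfrac12\|\Delta\|^2 .$$

This is at most $-\delta\|\Delta\|$ when $\|\Delta\|>6\delta$. ∎

## B Proofs in the Stochastic Setting

### B.1 Proof of Lemma 4.1

Condition on the procedure's own randomness. The sampling coins of an entry affect nothing before it opens, so they are independent of the event that it opens. The expected number of entries read is thus at most $J\sum_e\pi_e\Pr(e\text{ opens})\le JNE$.

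A shift changes $U_{k,e}$ by at most $b_e$, and it never changes a frozen coordinate of $U_k$. Hence frozen entries stay frozen, $W_k$ is supported on them, and $\|U_{k,e}\|\le3b_e$.

**Step 1: Each failure raises a potential.** Define

$$\Pi_0=\langle y,\hat y\rangle-\tfrac12\|\hat y\|^2,\qquad \Pi_k=\langle y-Y_k,U_k\rangle+\langle y,W_k\rangle-\tfrac12\|U_k\|^2-\tfrac12\|W_k\|^2\quad(k\ge1).$$

The entries removed in passing from $q$ to $\bar q$ have $b_e<\eta\|q_e\|$. Therefore $|\langle y,q-\bar q\rangle|\le\eta$.

Shifting level $k\ge1$ by $\gamma$ changes $\Pi_k$ by

$$\gamma(\langle y,\bar q\rangle-v_k)-\tfrac12\gamma^2\|\bar q\|^2\ \ge\ \gamma(\langle y,q\rangle-v_k)-|\gamma|\eta-\tfrac12\gamma^2 .$$

The same lower bound holds for $k=0$. A failure on the pair $(k,k+1)$ therefore raises $\sum_{k'}2^{k'}\Pi_{k'}$ by at least

$$2^k\big(\eta|v_{k+1}-v_k|-\tfrac32\eta^2-\tfrac54\eta^2\big)\ge2^k\eta^2 .$$

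The unknown value $\langle y,q\rangle$ cancels between the two shifts.

Let $F_k$ count the failures so far on the pair $(k,k+1)$, with $F_J=0$, and let $\Xi=\sum_k2^kF_k$. At all times,

$$\eta^2\,\Xi\le\sum_{k=0}^J2^k\Pi_k. \tag{3}$$

**Step 2: Concentration for a fixed vector.** Fix $U$ with $\|U_e\|\le3b_e$ for all $e$. The variables $X_e=\langle y_e-Y_{k,e},U_e\rangle$ are independent and centered, and they vanish when $\pi_e=1$. They satisfy $|X_e|\le3/N$ and $\sum_e\mathbb EX_e^2\le\|U\|^2/N$.

Applying $e^x\le1+x+x^2$, valid for $|x|\le1$, to $NX_e/3$ gives

$$\Pr\big(\langle y-Y_k,U\rangle>\tfrac13\|U\|^2+3u/N\big)\le e^{-u}. \tag{4}$$

**Step 3: Adaptivity.** Fix $k\ge1$ and condition on the samples of all other levels. List the time, pair and sign of each failure on $(k-1,k)$ or $(k,k+1)$.

This list determines all queries and states without reference to $Y_k$. At a listed time, the update is given. At any other time, the update occurs at the smallest violating pair not involving level $k$, if there is one.

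There are at most $(4M)^F$ lists of length $F$. Apply (4) with $u=(F+1)L$ to the vector $U_k$ that each list produces after each of the at most $M$ tests. Over all levels, the total failure probability is at most

$$JM\sum_{F\ge0}(4M)^Fe^{-(F+1)L}\le2JMe^{-L}\le p/2 .$$

Outside this event, at all times and for all $k\ge1$,

$$\langle y-Y_k,U_k\rangle\le\tfrac13\|U_k\|^2+0.03\,\eta^2(F_{k-1}+F_k+1).$$

**Step 4: The potential stays small.** The entries frozen at level $k$ have $\sum b_e^2\le\|U_k\|^2/4$. Hence

$$\langle y,W_k\rangle\le\tfrac12\|U_k\|\|W_k\|\le\tfrac18\|U_k\|^2+\tfrac12\|W_k\|^2 .$$

Since $\frac13+\frac18<\frac12$, we obtain $\Pi_k\le0.03\,\eta^2(F_{k-1}+F_k+1)$ for $k\ge1$. For level 0, $\Pi_0\le E/2-\frac12\|\hat y-y^\circ\|^2$.

We substitute these bounds into (3), using $\sum_{k\ge1}2^k(F_{k-1}+F_k+1)\le3\Xi+2^{J+1}$ and $\eta^22^J=4E$. This gives

$$0.91\,\eta^2\,\Xi+\tfrac12\|\hat y-y^\circ\|^2\le0.74\,E .$$

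Thus $\Xi<E/\eta^2=2^{J-2}$, and the first two claims follow. In particular, $F_{J-1}=0$.

**Step 5: Accuracy.** Since $F_{J-1}=0$, we have $U_J=W_J=0$. Moreover, the queries coincide with those generated by the empty list at level $J$, and that sequence is independent of $Y_J$.

Apply (4) with $U=\pm\eta\bar q$ and $u=L$ to each query in that sequence. Except with probability $2Me^{-L}\le p/2$, all of them satisfy $|\langle y-Y_J,\bar q\rangle|\le\eta$. Hence $|v_J-\langle y,q\rangle|\le2\eta$.

On a pass, $|v_0-v_J|\le4J\eta$, which gives the third claim. ∎

### B.2 Proof of Lemma 4.2

Let $\Lambda_i=\sum_t\|z^i_{t+1}-z^i_t\|$. Cauchy–Schwarz and the abort rule give $\frac1n\sum_i\Lambda_i\le1/\delta$.

Between resets of $a_{ij}$, the target travels at least $s_j$. Example $i$ therefore opens at most $1+2\Lambda_i/s_j$ entries of scale $j$.

We also count all the entries of scale $j$. A ball of radius $R$ has volume at most $(2\pi e/c)^{c/2}R^c$. By packing cubes, it contains at most $(\sqrt{2\pi e}\,(R/s+\frac12))^c$ points of $(s/\sqrt c)\mathbb Z^c$. So there are at most $(7/s_j)^c$ choices of $a$, and at most $15^c$ choices of $a'$ for each.

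Combining the two counts, the energy at scale $s=s_j$ is at most

$$36\min\{105^cs^{2-c},\ 3s/\delta\}.$$

For $c\le2$, the first term in the minimum is at most $105^2$. For $c\ge3$, bound the minimum by the geometric mean with weights $\frac1{c-1}$ and $\frac{c-2}{c-1}$. The powers of $s$ cancel, leaving at most $105^2(3/\delta)^{\alpha(c)-2}$.

Summing over the $m+1$ scales proves the lemma. ∎

### B.3 Proof of Theorem 4.3

Algorithm 2 makes at most $M$ tests. Each tested vector has norm at most 1 and lies in the range of $P_t^*$, so it is supported on current entries. By Lemma 4.2, Lemma 4.1 applies. We work on its good event.

Consider a round in which every test passes, so that $\hat y$ is unchanged. The first test gives

$$|\langle P_t(\hat y-y),\Delta\rangle|\le6J\eta\sqrt{m+1}\,\|\Delta\|\le\delta\|\Delta\| .$$

The operator $G=Df(\theta')^*P_t$ has $\|G\|^2_{\rm HS}\le m+1$. Its untested squared singular values are therefore at most $(m+1)/2^{J-1}$. Since $Gy=Gy^\circ$,

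$$\|G(\hat y-y)\|^2\le(m+1)(6J\eta)^2+\frac{m+1}{2^{J-1}}\,2E=(m+1)(36J^2+1)\eta^2\le\delta^2 .$$

Together with (2), these two bounds give (1).

By Lemma 3.1 and (A3), the algorithm never aborts and accepts at most $1/(6\delta^2)$ steps. Fewer than $2^{J-2}$ rounds fail. It therefore returns within $2^J$ rounds, and its output is $\epsilon$-stationary.

Finally, $m$ and $J$ are $O(\log(1/\epsilon))$, and $L=O(\log(1/(\epsilon p)))$. Minimality of $J$ gives $\eta^{-2}=O(J^2m/\delta^2)$. The expected number of calls is at most $2JNE=O(J^3m^2L\,\delta^{-\alpha(c)})$. ∎

## C Proof of the Lower Bound

Notation in this appendix is local, and all constants are independent of $c$ and $\epsilon$. Let $\mathbf e$ be the first basis vector of $\mathbb R^c$, and let $z_1=\langle z,\mathbf e\rangle$. We take $\theta_0=0$.

We build losses whose gradients and Hessians have norm at most $1/4$. Afterwards, we add $\|z\|^2/4$ to each loss and subtract $\|f(\theta)\|^2/4$ from $\varrho$. This changes neither $h$ nor the information given by the oracle, and it yields the stated curvature bounds.

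### C.1 One or two targets

Take $d=1$ and $n=\lceil\epsilon^{-2}\rceil$. Set $f_i(\theta)=\mathbf e\sin\theta$, $\varrho(\theta)=\theta^2/2$ and $\ell_i(z)=-y_iz_1/4$. The $y_i$ are independent signs with common mean $\pm32\epsilon$, where the sign of the mean is hidden and uniform.

By Chebyshev's inequality, their average $\bar y$ is within $16\epsilon$ of that mean with probability at least $255/256$.

We have $h'(\theta)=\theta-\bar y\cos\theta/4$. An $\epsilon$-stationary point has $|\theta|\le1$ and hence $\cos\theta\ge1/2$. On the event above, it therefore has the hidden sign.

An algorithm making $N$ calls sees at most $N$ independent signs. Its transcripts under the two hypotheses have KL divergence $O(N\epsilon^2)$, so Pinsker's inequality forces $N=\Omega(\epsilon^{-2})$.

### C.2 Parameters and codes for $c\ge3$

Let $\epsilon'=C_3\epsilon\le1/64$, where the constant $C_3$ is fixed last. Set

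$$r=\tfrac12\epsilon'^{\,1/(c-1)},\qquad T=\lfloor(2r)^{-c}\rfloor,\qquad K=\lceil T^2r^4\rceil .$$

Then

$$rT\le\frac1{2\epsilon'},\qquad T\ge\frac{(2r)^{-3}}2,\qquad Tr^2\ge1,\qquad TK\ge\frac{\epsilon'^{-\alpha(c)}}{128}. \tag{5}$$

We fix three public objects.

**Cells.** There are points $a_1,\dots,a_T\in\frac12\mathbb B$ with pairwise distances at least $r$ and consecutive distances at most $6r$.

To see this, take a maximal $r$-separated subset of $\frac12\mathbb B$. Its $r$-balls cover $\frac12\mathbb B$. Hence it has at least $(2r)^{-c}$ points, and the graph joining points within distance $2r$ is connected. The cube of a finite connected graph has a Hamiltonian path (Karaganis, 1968), and we take the first $T$ vertices of that path.

**Blocks.** There is a code $\mathcal C\subset\{\pm K^{-1/2}\}^K$ with pairwise distances at least 1 and $|\mathcal C|\ge e^{K/8}$. This follows from greedy selection and Hoeffding's inequality.

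The hidden string is $(u_1,\dots,u_T)\in\mathcal C^T$. Its prefixes are $p_t=(u_1,\dots,u_t)$, with $p_0=\emptyset$.

**Keys.** Let $\iota>0$ be a small constant. Assign to each $p\in\bigcup_{t=1}^T\mathcal C^t$ a vector $\chi_p\in\{\pm D^{-1/2}\}^D$ such that $|\langle\chi_p,\chi_{p'}\rangle|\le\iota$ for $p\ne p'$. Random signs achieve this with $D=O(TK/\iota^2)$.

### C.3 A landscape whose stationary points reveal the hidden string

The monotone links below adapt the chain of Carmon et al. (2020).

Fix a smooth nondecreasing function $S$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Define

$$\Psi(s)=S(s-1),\qquad V(s)=S(s-2),\qquad \Gamma(s)=S(2-|s|),\qquad \beta(x)=S(2-4\|x\|),$$

$$\Phi(s)=40\big(\tfrac\pi2+\arctan s\big),\qquad \gamma(s)=\int_{-\infty}^s(1-|u|)_+\,du,\qquad \omega(s)=\int_0^s\big(\tfrac12-\min\{1,(1-u)_+\}\big)du .$$

The function $\Phi$ is positive, bounded and increasing, with $\Phi'\ge4$ on $[-3,3]$. The function $\omega$ is bounded below.

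For a constant $Q$, let $\bar v=\varphi(\|v\|)\,v/\|v\|$. Here $\varphi$ is smooth with $0\le\varphi'\le1$, equals the identity on $[0,Q]$, and is constant beyond $2Q$. The map $v\mapsto\bar v$ is 1-Lipschitz, and $\|\bar v\|\le2Q$.

The variables are a clock $\tau\in\mathbb R$ and blocks $x_t\in\mathbb R^K$, $w_t\in\mathbb R^D$ for $1\le t\le T$. For $p\in\mathcal C^t$, put $\sigma_p=\langle\chi_p,\bar w_t\rangle$, and put $\sigma_\emptyset=3$. Write $p^-$ for $p$ without its last block, and define

$$\psi_p=A\,\gamma(\tau-t)V(\sigma_p)+\Psi(\sigma_p)\Big[\Phi(\sigma_{p^-})+\sum_{u\in\mathcal C}\beta(x_{t+1}-u)\,\Phi(\sigma_{pu})\Big].$$

The sum is omitted when $t=T$. Let $\psi_\emptyset=\sum_u\beta(x_1-u)\Phi(\sigma_u)$. The bumps $\beta(\cdot-u)$ do not overlap, so every $\psi_p$ and its gradient are bounded by constants depending only on $A$.

The landscape is

$$H=\underbrace{A\omega(\tau)+\sum_t\Big(\tfrac B2\|x_t\|^2+\tfrac12\|w_t\|^2\Big)-\psi_\emptyset}_{H_{\rm pub}}\ -\ B\sum_t\Gamma(\tau-t)\langle u_t,\bar x_t\rangle\ -\ \sum_t\sum_{p\in\mathcal C^t}\langle\chi_p,\chi_{p_t}\rangle\psi_p . \tag{6}$$

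Let $H^\circ$ be $H$ without the terms with $p\ne p_t$. We choose the constants in the following order.

1. Let $C_0=\sup\|\nabla\beta\|\cdot\sup\Phi$, $B=4(C_0+1)$ and $A=5B\sup|\Gamma'|+4$.
2. Let $C_1$ bound $\|w_t-\nabla_{w_t}H^\circ\|$. Only three of the functions $\psi_{p_s}$ involve $w_t$, so $C_1$ can be taken independent of $Q$. Set $Q=C_1+2$.
3. Take $\iota\le1/(8Q^2)$, small enough for the next paragraph.

For $p\neq\emptyset$, the function $\psi_p$ and its gradient vanish unless $\sigma_p>1$. If $k$ strings of length $t$ have $\sigma_p>1$, then summing their keys gives $k\le2Q\sqrt{k+k^2\iota}$. Hence

$$k\le8Q^2. \tag{7}$$

At any point, each of $\tau$, $x_t$ and $w_t$ has a nonzero derivative in strings of at most three lengths. For small $\iota$, the partial gradient of $H-H^\circ$ in each of these variables therefore has norm at most $1/2$.

**Lemma C.1.** *Suppose that $|\partial_\tau H|\le\frac12$, and that $\|\nabla_{x_t}H\|,\|\nabla_{w_t}H\|\le\frac12$ whenever $|\tau-t|\le2$. Then $p_T$ is the unique maximizer of $\langle\chi_p,w_T\rangle$ over $p\in\mathcal C^T$.*

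*Proof.* The same partial gradients of $H^\circ$ have norm at most 1. Write $\sigma_t=\sigma_{p_t}$.

*The blocks near the clock are correct.* Let $|\tau-t|\le2$. The condition on $x_t$ gives

$$\|x_t-\Gamma(\tau-t)(D\bar x_t)^\top u_t\|\le(C_0+1)/B=\tfrac14 .$$

So $\|x_t\|\le\frac54<Q$, and the Jacobian $D\bar x_t$ is the identity. If $|\tau-t|\le1$, then $\|x_t-u_t\|\le\frac14$. In that case $\beta(x_t-u)$ equals 1 for $u=u_t$ and 0 for every other $u\in\mathcal C$.

*A correct key activates its neighbours.* Let $|\tau-t|\le1$. The condition on $w_t$ gives $\|w_t\|\le C_1+1<Q$. Hence $\nabla_{w_t}H^\circ=w_t-F_t\chi_{p_t}$ for a scalar $F_t$ satisfying

$$C_1\ge F_t\ge\big(\Psi(\sigma_{t-1})+\Psi(\sigma_{t+1})\big)\Phi'(\sigma_t)\ge0 .$$

Here $\Psi(\sigma_{T+1})$ is read as 0, and we used that $\psi_{p_t}$ is nondecreasing in $\sigma_t$.

It follows that $\sigma_t\ge F_t-1\ge-1$. If a neighbour $\sigma_{t\pm1}$ is at least 2 and $\sigma_t<3$, then $F_t\ge4$, which forces $\sigma_t\ge3$. This is a contradiction, so

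$$\sigma_{t-1}\ge2\ \text{ or }\ \sigma_{t+1}\ge2\quad\Longrightarrow\quad\sigma_t\ge3. \tag{8}$$

*The clock is at the end.* At most two of the terms $\Gamma'(\tau-t)$ are nonzero, and their blocks satisfy $\|x_t\|\le\frac54$. The condition on $\tau$ and the choice of $A$ give $|Z|<\frac12$, where

$$Z=\omega'(\tau)-\sum_{t=1}^T(1-|\tau-t|)_+V(\sigma_t).$$

We rule out every $\tau\le T$.

- If $\tau\le0$, then $Z=-\frac12$.
- If $0\le\tau\le1$, then $\sigma_0=3$ and (8) give $V(\sigma_1)=1$. So $Z=-\frac12$.
- If $t\le\tau\le t+1$ with $1\le t<T$, then (8) shows that $\sigma_t$ and $\sigma_{t+1}$ are either both at most 2 or both at least 3. So $Z=\pm\frac12$.

Thus $\tau>T$, and $|Z|<\frac12$ forces $\tau<T+1$ and $\sigma_T>2$. For $p\ne p_T$, we have $\langle\chi_p,w_T\rangle\le\iota C_1+1<2$. ∎

### C.4 Parameterization

Using these variables directly would violate (A1), because all $T$ blocks could contribute fully to the Jacobian at once. We therefore stretch the blocks that are far from the clock, in the spirit of Bourgain's (1986) embedding of trees.

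Let $R(s)=(1+s^2)^{1/6}$, $R_t=R(\tau-t)$, $R'_t=R'(\tau-t)$ and $v_t=(x_t,w_t)$. Define the diffeomorphism

$$\vartheta=(\tau,R_1v_1,\dots,R_Tv_T),\qquad \theta=C_2\,r\,\vartheta ,$$

where $C_2$ is fixed in C.5. Uniformly in $\tau$,

$$|R_tR_t'|\le1,\qquad \sum_tR_t'^{\,2}=O(1),\qquad \frac1T\sum_tR_t^{-2}=O(T^{-2/3})=O(r^2). \tag{9}$$

The last bound uses (5).

Write $\nabla_\vartheta H=(G_0,G_1,\dots,G_T)$. The chain rule gives

$$\nabla_{v_t}H=R_tG_t,\qquad \partial_\tau H=G_0+\sum_tR'_t\langle G_t,v_t\rangle .$$

The quadratic terms in (6), together with the bounded gradients of the other terms, give $\|v_t\|\le O(1)+R_t\|G_t\|$. By (9) and Cauchy–Schwarz,

$$|\partial_\tau H|=O\big(\|\nabla_\vartheta H\|+\|\nabla_\vartheta H\|^2\big).$$

Also, $R_t=O(1)$ when $|\tau-t|\le2$. So there is a constant $\delta_0>0$ such that

$$\|\nabla_\vartheta H\|\le\delta_0\quad\Longrightarrow\quad\text{the hypotheses of Lemma C.1 hold.} \tag{10}$$

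### C.5 Realizing the landscape as a composition

We now construct $f$ and the losses so that $h=\kappa H$, where $\kappa=\nu/(8T)$ for a small constant $\nu$. Set $\varrho=\kappa H_{\rm pub}$. There are two kinds of examples, and their weights are obtained by repetition among $n=20KTD$ examples.

**Key examples.** For $t\le T$ and $j\le D$, take weight $1/(2TD)$ and

$$f_{t,j}=\nu\sqrt D\sum_{p\in\mathcal C^t}\chi_{p,j}\,\psi_p\,\mathbf e,\qquad \ell_{t,j}(z)=-\tfrac14\sqrt D\,\chi_{p_t,j}\,z_1 .$$

Their weighted sum is $\kappa$ times the last term of (6). By (7), $f_{t,j}\in\mathbb B$ when $\nu$ is small.

**Reading examples.** These are indexed by a residue $g$ modulo 5, a coordinate $k\le K$ and a sign. Each has weight $1/(20K)$.

Define a path $a^g(\tau)$ as follows. It equals $a_t$ whenever $t\equiv g$ and $|\tau-t|\le2$. During $[t+2,t+3]$, it moves from $a_t$ to $a_{t+5}$ along a segment, using the step $S$. It is constant before the first and after the last such window. Its speed is $O(r)$.

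Let $\zeta(z)=z_1\beta(z)$ on $\mathbb R^c$, and set

$$f_{g,k,\pm}=a^g(\tau)\pm\mu r\sum_{t\equiv g}\Gamma(\tau-t)\,\bar x_{t,k}\,\mathbf e,\qquad \ell_{g,k,\pm}(z)=\mp\lambda r^2\sum_{t=1}^T\sqrt K\,u_{t,k}\,\zeta\Big(\frac{z-a_t}r\Big).$$

The bumps in each loss do not overlap. A small constant $\lambda$ therefore makes its gradient and Hessian at most $1/4$ in norm.

Set $\mu=10\kappa B\sqrt K/(\lambda r^2)$. Since $\sqrt K\le2Tr^2$, we have $\mu\le1/(8Q)$ for small $\nu$. The displacement from $a^g(\tau)$ is then at most $r/4$, so these targets lie in $\mathbb B$.

When the displacement is zero, the two signs cancel exactly. Otherwise, both targets lie in the region around $a_t$ where the loss is linear. The weighted sum of all reading losses is therefore

$$-\frac{\lambda\mu r^2}{10\sqrt K}\sum_t\Gamma(\tau-t)\langle u_t,\bar x_t\rangle ,$$

which is $\kappa$ times the middle term of (6). Thus $h=\kappa H$, and neither $f$ nor $\varrho$ depends on the hidden string.

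**Checking (A1).** For an output $\phi$, the derivatives in $\vartheta$ are

$$D_{\vartheta_t}\phi=\frac{D_{v_t}\phi}{R_t},\qquad \partial_{\vartheta_0}\phi=\partial_\tau\phi-\sum_t\frac{R_t'}{R_t}\,(D_{v_t}\phi)\,v_t .$$

The blocks enter the outputs only through $\bar x_t$, $\bar w_t$ and compactly supported bumps. These have zero radial derivative outside a ball of constant radius. So $(D_{v_t}\phi)v_t$ obeys the same bound as $D_{v_t}\phi$, up to a constant.

A reading output involves at most one block at a time, and its Jacobian in $\vartheta$ has Frobenius norm $O(r)$.

A key output of length $t$ involves only blocks $t-1$, $t$ and $t+1$, and its explicit derivative in $\tau$ vanishes unless $|\tau-t|\le1$. By (7), its Jacobian has norm $O(1/R_t)$.

By (9), the mean squared Frobenius norm in $\vartheta$ is $O(r^2)$. A large constant $C_2$ therefore gives (A1) in the parameters $\theta$.

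**Checking (A3).** The quadratic terms and $\omega$ vanish at the origin and are bounded below by a constant. The remaining terms of $H$ are $O(T)$ in absolute value. Hence $h(0)-\inf h=O(\kappa T)\le1$ for small $\nu$.

Both $n$ and $d=1+T(K+D)$ are polynomial in $1/\epsilon$.

### C.6 Counting bits

If $\|\nabla h(\theta)\|\le\epsilon$, then by (5),

$$\|\nabla_\vartheta H\|\le\frac{C_2r\epsilon}{\kappa}=\frac{8C_2\,rT\epsilon}{\nu}\le\frac{4C_2}{\nu C_3}.$$

Choose $C_3$ so that this is at most $\delta_0$. By (10) and Lemma C.1, any given $\theta$ is $\epsilon$-stationary for at most one hidden string.

For a fixed call $(i,z)$, the oracle's answer takes at most two values as the hidden string varies. It depends either on one sign $\chi_{p_t,j}$ or on at most one sign $u_{t,k}$. A deterministic algorithm making $N$ calls thus has at most $2^N$ possible outputs.

On a uniformly random hidden string, its success probability is at most

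$$2^N/|\mathcal C|^T\le2^Ne^{-TK/8}.$$

Conditioning on the random seed gives the same bound for randomized algorithms. Success with probability $3/4$ therefore requires $N=\Omega(TK)$, which is $\Omega(\epsilon^{-\alpha(c)})$ by (5). This proves Theorem 4.4 and the lower bound in Theorem 2.1. ∎
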